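# SCHEDULING HARD NEGATIVES CAN RAISE RARE FEATURES TO THE MEAN GROWTH RATE IN THE LINEAR STAGE OF CONTRASTIVE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the first, linear stage of sigmoid contrastive learning, common and rare features grow at rates given by their frequencies $\epsilon_1\gg\epsilon_2$. A recent analysis balances them with a constant fraction of hard negatives, which slows the common features to rate $\epsilon_2$. We determine how much can be gained by varying this fraction over time. With a constant fraction, or with independent features, the slowest direction never grows faster than the smallest frequency. In general, no schedule lifts it above the mean frequency $\bar\epsilon$. We show that $\bar\epsilon$ is attained under typical weak correlations. For a Gaussian correlation pattern on proportionally many common and rare features, the following holds with probability tending to one. If $\epsilon_1/\epsilon_2$ is large enough and the correlation strength satisfies $0<\theta\le c/\log(\epsilon_1/\epsilon_2)$, then a schedule with four values multiplies every feature direction by exactly the same factor, at least $K$, in time $(\log K)/\bar\epsilon+O(1/(\theta\epsilon_2))$. The constants depend on the pattern, and the schedule depends on the feature covariance. The leading term is optimal. At the largest admissible $\theta$, the whole bound is optimal up to a constant factor for all $K\ge\epsilon_1/\epsilon_2$.

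## 1 INTRODUCTION

Contrastive learning acquires frequent features first. Hard negatives are a standard remedy: when a mismatched caption agrees with an image on everything frequent, only infrequent details can separate them.

Anonymous (2026) quantifies this effect in a sparse coding model. If a fraction $\rho$ of the negatives is hard, then in the first training stage common features grow at rate $(1-\rho)\epsilon_1$ and rare features at rate $\epsilon_2$. The choice $\rho=1-\epsilon_2/\epsilon_1$ equalizes the rates. The cost is that everything now moves at the pace of the rare features, so amplification by a factor $K$ takes time $(\log K)/\epsilon_2$.

This raises the question of *whether hard negatives can make rare features grow faster*. It may seem that they cannot, since for every $\rho$ the growth matrix has an eigenvalue of at most about $\epsilon_2$. However, if the features are even slightly correlated, the growth matrices for different values of $\rho$ need not commute, and their order matters. We study this effect in the linearized population dynamics that govern the first stage, and make three **contributions**.

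**First, we prove lower bounds on the training time.** The rate of Anonymous (2026) is essentially optimal for constant fractions, and for all schedules when the features are independent. In general, no schedule exceeds the mean frequency $\bar\epsilon$.

**Second, we construct schedules that attain the mean frequency.** They require a large imbalance, weak nonzero correlations, and a condition on the correlation pattern that we call steerability. They balance all features exactly, and use hard negatives for a total time that does not depend on $K$. Their periodic repetition also works for the exact sigmoid loss with linear encoders while the weights are small.

**Third, we show that steerability is typical.** A Gaussian pattern is steerable with probability tending to one as the numbers of common and rare features grow proportionally. We also give an explicit pattern with five features of each kind.

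### 1.1 Related Work

**Hard Negatives and Feature Learning:** Wen & Li (2021) analyze contrastive learning under sparse coding, and Liao et al. (2026) treat unequal frequencies. Robinson et al. (2021) and Xue et al. (2023) study feature suppression; the former observe that harder negatives trade one feature for another. The closest work is Anonymous (2026), from which we take the loss, the hard negative model and the first-stage dynamics. Its proofs use independent latent coordinates, so its growth matrices commute.

**Data Schedules:** Wen et al. (2026) show that the best data schedule depends on the learning rate schedule. The preprint arXiv:2612.36159 constructs two periodic data orders with matching subsequence counts and different learning outcomes. We instead determine the best growth rate available from one prescribed mixing parameter.

**Bilinear Control:** Rotation can average the growth rates of a linear system to its normalized trace (Arnold et al., 1983). Sabbagh & Georgiou (2026) study steering when the eigenvectors of the generator can be chosen freely. Here no rotation is available as a control, and it must be built from a segment of symmetric matrices. A conjecture of Jurdjevic and Kupka, discussed by Sachkov (1998), predicts that symmetric single-input systems are never controllable. Our systems are exceptions (Remark 3). An isolated exception would not suffice for us, because the matrices are dictated by the sampling rule, the correlations are random, and the time must be bounded uniformly. Our controllability criterion, Lemma B.2, belongs to the theory of San Martin & Tonelli (1995); see also Castelani et al. (2021) and the related dichotomy of Bonatti et al. (2003). We include its proof for completeness.

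## 2 Problem Formulation and Algorithm

**Contrastive Learning Framework.** An image and a caption are
$$X=M^Vz+\xi,\qquad Y=M^Lz'+\xi'.$$
The dictionaries $M^V,M^L\in\mathbb R^{d_1\times d}$ have orthonormal columns, and $\xi,\xi'$ are independent centered Gaussian noise vectors. A positive pair has $z'=z$. A random negative pair has independent $z,z'$.

We take one token and zero activation thresholds. The symmetrized ReLU encoders of Anonymous (2026) are then linear, and the similarity is $s=\langle W^\top X,V^\top Y\rangle$. With $\varphi(s)=\log(1+e^{-s})$, the loss is
$$\mathcal L_\rho=\mathbb E_{\rm pos}\,\varphi(s)+(1-\rho)\,\mathbb E_{\rm rand}\,\varphi(-s)+\rho\,\mathbb E_{\rm hard}\,\varphi(-s).$$

**Schedules.** A schedule is a measurable function $\rho(t)\in[0,1]$. The weights $\Theta=(W,V)$ follow
$$\dot\Theta=-2\nabla\mathcal L_{\rho(t)}(\Theta).\tag{1}$$

**The Linear Stage.** Let $\Sigma=\mathbb E zz^\top$ and $A(\rho)=\Sigma-\rho\,\mathbb E_{\rm hard}zz'^\top$. Under the assumptions below, $A(\rho)$ is symmetric, and the linearization of (1) at zero is
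$$\dot W=M^VA(M^L)^\top V,\qquad \dot V=M^LA(M^V)^\top W.\tag{2}$$
The aligned feature weights $U=\frac12((M^V)^\top W+(M^L)^\top V)$ therefore satisfy $U(t)=\Phi(t)U(0)$, where
$$\dot\Phi=A(\rho(t))\,\Phi,\qquad\Phi(0)=I.\tag{3}$$
We write $T^\star(K)$ for the infimum, over all schedules, of the times $T$ with $\sigma_{\min}(\Phi(T))\ge K$. This is the time needed to amplify every feature direction by $K$.

## 3 Main Theoretical Results

### 3.1 Key Insights of the Findings

**(K1) Hard negatives cannot increase total growth.** Volume in feature space grows at rate at most $\operatorname{tr}\Sigma$. The best a schedule can do is share this rate equally.

**(K2) Overshooting the balance point magnifies weak correlations.** Favoring the rare features and then the common ones leaves their relative scale nearly unchanged, but turns a small correlation into a shear of constant size. For typical correlations, these shears and the drift within each class generate all rotations.

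**(K3) Rotations let directions take turns at the common rate.** The schedule trains with random negatives, rotates the weights using hard negatives, and repeats.

### 3.2 Assumptions

There are $a$ common and $b$ rare features, with $d=a+b$ and $z=(z_c,z_r)$. We absorb the sparsity factor $(\log\log d)/d$ of Anonymous (2026) into $\epsilon_1,\epsilon_2$, and put $\delta=\epsilon_2/\epsilon_1<1$.

**Assumption 3.1** (Latent Signal)**.** *The vector $z\in\{-1,0,1\}^d$ has the same law as $-z$, and*
$$\Sigma=\begin{pmatrix}\epsilon_1(I+\theta E_{11})&\epsilon_2\theta H\\ \epsilon_2\theta H^\top&\epsilon_2(I+\theta E_{22})\end{pmatrix},\qquad E=\begin{pmatrix}E_{11}&H\\H^\top&E_{22}\end{pmatrix},$$
*where the pattern $E$ is symmetric, $\theta\ge0$, and $\theta\|E\|\le1/2$.*

The frequency of feature $p$ is $\Sigma_{pp}$. We write $\epsilon_{\min}=\min_p\Sigma_{pp}$ and $\bar\epsilon=\operatorname{tr}\Sigma/d$. The cross block has scale $\epsilon_2$ because a covariance of such variables cannot exceed the smaller frequency.

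**Assumption 3.2** (Hard Negative Samples)**.** *In a hard negative pair, $z=(z_c,z_r)$ and $z'=(z_c,z_r')$ both have the law in Assumption 3.1, and $z_r,z_r'$ are independent.*

Lemma B.5 shows that such laws exist for every $E$, provided $d\epsilon_1\le1/4$ and $\theta$ is below a constant depending only on $E$. The assumptions give
$$A(\rho)=(1-\rho)\Sigma+\rho\operatorname{diag}(0,\Sigma_{22})\succeq0.\tag{4}$$
At $\theta=0$, this recovers the rates $(1-\rho)\epsilon_1$ and $\epsilon_2$.

### 3.3 Formal Theoretical Results

Assumptions 3.1 and 3.2 hold throughout.

#### 3.3.1 Limits of Scheduling

**Theorem 3.1** (Lower Bounds)**.** *Suppose a schedule achieves $\sigma_{\min}(\Phi(T))\ge K$ in (3).*

*(a) We have $T\ge(\log K)/\bar\epsilon$.*

*(b) If the schedule is constant, or if $\Sigma_{pq}\le0$ for all $p\ne q$, then $T\ge(\log K)/\epsilon_{\min}$.*

*(c) If $K\ge4$ and $\delta\le1/4$, then $T\ge\log\min\{K,1/\delta\}/(3\epsilon_2)$.*

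**Remark 1.** Part (b) covers independent features, and $\epsilon_{\min}\le(1+\theta\|E\|)\epsilon_2$. A substantial improvement on the rate $\epsilon_2$ therefore needs both correlations and a varying fraction.

#### 3.3.2 Contrastive Learning with Scheduled Hard Negatives

Define
$$P=\begin{pmatrix}I_a&0\\0&0\end{pmatrix},\qquad D=\begin{pmatrix}E_{11}&0\\0&E_{22}\end{pmatrix},\qquad N_+=\begin{pmatrix}0&H\\0&0\end{pmatrix},\qquad N_-=N_+^\top .$$
A *word* is a finite product of matrices $e^{tZ}$ with $t>0$ and $Z\in\{\pm I,\pm P,D,N_+,N_-\}$. We call $E$ **steerable** if every real $d\times d$ matrix of positive determinant is a word.

**Theorem 3.2** (Attaining the Mean Frequency)**.** *Let $E$ be steerable. There are $c,C>0$, depending only on $E$ and its block sizes, with the following property. If*
$$\delta\le c,\qquad 0<\theta\le c/\log(1/\delta),$$
*then for every $K\ge1$ there is a schedule with at most $C$ constant pieces and values in $\{0,\,1-2\delta,\,1-\delta,\,1\}$ such that*
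$$\Phi(T)=K'I\ \text{ for some }K'\ge K,\qquad T\le\frac{\log K}{\bar\epsilon}+\frac{C}{\theta\epsilon_2}.$$
*The total time with $\rho>0$ is at most $C/(\theta\epsilon_2)$.*

**Corollary 3.3** (Optimal Training Time)**.** *Under the hypotheses of Theorem 3.2, $T^\star(K)/\log K\to1/\bar\epsilon$ as $K\to\infty$. If $\theta=c/\log(1/\delta)$, then for all $K\ge4$,*
$$T^\star(K)\asymp\frac{\log K}{\bar\epsilon}+\frac{\log\min\{K,\epsilon_1/\epsilon_2\}}{\epsilon_2},$$
*with constants depending only on $E$ and its block sizes.*

**Remark 2.** When $a$ and $b$ are comparable and $K\to\infty$, the speedup over every constant fraction is at least of order $\epsilon_1/\epsilon_2$. The same schedule works for any number of independent copies of the $d$ features. The constants therefore need not grow with the size of the full dictionary.

**Remark 3.** The proof also reaches a neighborhood of $I$ up to positive scalars. Hence the symmetric single-input system (3) reaches every matrix of positive determinant, up to a positive scalar.

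#### 3.3.3 Typical Correlations

**Theorem 3.4** (Gaussian Patterns Are Steerable)**.** *Let $a,b\to\infty$ with $a/b\to\gamma\in(0,\infty)$. Let $E$ be symmetric with independent entries $N(0,1/d)$ above the diagonal and $N(0,2/d)$ on it. Then $E$ is steerable with probability tending to one.*

**Remark 4.** Some exceptions are unavoidable. By Theorem 3.1(b), no schedule helps on the open set of patterns whose off-diagonal entries are all negative.

#### 3.3.4 The Exact Sigmoid Loss

**Theorem 3.5** (Small Weights)**.** *Take a schedule from Theorem 3.2 with $K>1$, and repeat it with period $T$ in the flow (1). There are $r_0,C'>0$, depending on the data law and the schedule, with the following property. If $\sigma=\|\Theta(0)\|_F$ and the integer $j\ge0$ satisfies $K'^j\sigma\le r_0$, then*
$$\big\|\Theta(jT)-K'^j\big(M^VU(0),M^LU(0)\big)\big\|_F\le\sigma+C'(K'^j\sigma)^3 .$$

**Remark 5.** The growth rate $(\log K')/T$ is arbitrarily close to $\bar\epsilon$ for large $K$. The radius $r_0$ does not depend on the initialization scale.

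## 4 Numerical Example

The following example can be checked by hand using Appendix B. Let $a=b=5$, $E_{11}=\operatorname{diag}(2,1,0,-1,-2)$, $E_{22}=5E_{11}$, and
$$H=\begin{pmatrix}1&1&1&1&0\\1&2&3&4&1\\1&3&-32&3&1\\1&4&3&2&1\\0&1&1&1&1\end{pmatrix}.$$
This pattern is nondegenerate. The upper right block of $e^{N_+}e^{tN_-}e^{N_+}$ is $2H+tHH^\top H$, whose $(1,1)$ entry is $2-t$. Level 1 is therefore tied by Lemma B.3. Table 1 and Lemma B.4 show that levels 2 to 5 are tied.

Table 1: Products of complementary minors with opposite signs.

| Level | Positive | Negative |
|---|---|---|
| 2 | $\Delta_1=1$ | $\Delta_0=-1$ |
| 3 | $\Delta_0=37$ | $\Delta_1=-1$ |
| 4 | $\Delta_2=1$ | $\Delta_1=-70$ |
| 5 | $\Delta_0=140$ | $\Delta_2=-34$ |

Reversing both the rows and the columns leaves $H$ unchanged. The same tests thus apply to $-E$, which ties levels 6 to 9. By Lemma B.2, $E$ is steerable.

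## 5 Conclusion

In the linear stage, the best rate at which a hard negative schedule can grow all features is the smallest frequency when they are independent. It is the mean frequency under typical weak correlations and sufficiently large imbalance. Our construction uses the covariance, and its constants are not explicit. We do not analyze minibatch noise or the later stage with nonzero ReLU thresholds. Finding such schedules from samples remains open.

## A Overview of the Appendix and Proof Sketch

Appendix B shows that a pattern is steerable if none of the $d-1$ gaps between eigenvalue moduli persists over all words. It then reduces closing a gap to changing the sign of one minor. Appendix C proves the lower bounds. Appendix D imitates each letter of a word with one or two constant pieces, removes the error by a fixed point argument, and assembles the schedule. Appendix E closes all gaps for a Gaussian pattern, using complementary minors in the bulk and a central limit theorem at the edges. Appendix F treats the exact loss.

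## B Notations and Lemmas

Let $\mathcal S=\mathcal S(E)$ be the semigroup of words, and let $\mathcal S^\circ$ be its interior in $\mathrm{GL}^+(d)$. Then $\mathcal S^\top=\mathcal S$ and $\mathcal S(E)^{-1}=\mathcal S(-E)$. Multiplying an element of $\mathcal S^\circ$ by a word, on either side, keeps it in $\mathcal S^\circ$.

Conjugation by $O(a)\times O(b)$ preserves steerability. In Lemmas B.1–B.4 we may therefore assume $E_{11}=\operatorname{diag}(\alpha_i)$ and $E_{22}=\operatorname{diag}(\beta_j)$, both in decreasing order. We call $E$ *nondegenerate* if the $ab$ numbers $\alpha_i-\beta_j$ are distinct and the bipartite graph of nonzero entries of $H$ is connected.

Order the eigenvalues $\lambda_i(g)$ by decreasing modulus. Level $k\in[d-1]$ is *tied* if some $g\in\mathcal S^\circ$ has $|\lambda_k(g)|=|\lambda_{k+1}(g)|$. By inversion, level $k$ is tied for $E$ exactly when level $d-k$ is tied for $-E$.

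A word is *regular* if its differential with respect to its times is onto. The first lemma is Krener's (1974) argument.

**Lemma B.1.** *If $E$ is nondegenerate, then $\mathcal S^\circ$ is dense in $\mathcal S$.*

*Proof.* The matrix units occurring in $N_+$ are eigenvectors of $[D,\cdot]$ with distinct eigenvalues. Each therefore lies in the Lie algebra generated by the letters, and the same holds for $N_-$. By connectedness, these units and $I$ generate all matrices.

Among words of total time less than $\eta$, choose one whose differential has maximal rank. Its local image is a submanifold. Every field $g\mapsto Zg$, with $Z$ a letter, is tangent to it, since otherwise appending a short letter would raise the rank. The brackets of these fields are then tangent too, so the word is regular and lies in $\mathcal S^\circ$. Thus $\mathcal S^\circ$ accumulates at $I$, and hence at every word. ∎

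**Lemma B.2.** *If $E$ is nondegenerate and every level is tied, then $E$ is steerable.*

*Proof.* **Step 1: convenient elements.** Given $g\in\mathcal S^\circ$, perturb the arguments of its nonreal eigenvalues to rational multiples of $\pi$, keeping their moduli. A power of the result has positive eigenvalues. In a suitable basis it is upper triangular with nonincreasing diagonal. Perturbing this diagonal gives $h\in\mathcal S^\circ$ with distinct positive eigenvalues.

If $g$ has a tie at level $k$, we can instead perturb the $2\times2$ block at positions $k,k+1$, together with the other diagonal entries. This gives $g_k\in\mathcal S^\circ$ whose only tie is a nonreal pair in those positions, with argument an irrational multiple of $\pi$.

**Step 2: transitivity on complete flags.** A nonempty closed $\mathcal S^\circ$-invariant set of flags has interior, because orbits of $\mathcal S^\circ$ are open. It therefore meets the dense basin of the attracting flag of $h$, and contains that flag. So there is a smallest such set $\mathcal C$.

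Call the set of flags obtained by varying only the $k$-dimensional subspace of one flag a *$k$-circle*. The iterates under $g_k$ of a generic flag accumulate on a whole $k$-circle: the subspaces of dimension other than $k$ converge, and the remaining line rotates irrationally. Thus $\mathcal C$ contains a $k$-circle. The union of the $k$-circles contained in $\mathcal C$ is closed and invariant, so it equals $\mathcal C$.

Any two flags are joined by a finite chain of circles, as one sees by taking a common adapted basis and applying adjacent transpositions. Hence $\mathcal C$ contains all flags, and every orbit is dense. For any flags $F,F'$, the orbit $\mathcal S^\circ F$ meets the open set $(\mathcal S^\circ)^{-1}F'$. This proves transitivity.

**Step 3: reaching the identity.** Work in the ordered eigenbasis of $h$, and let $\Pi$ be the permutation matrix of a $d$-cycle. By Step 2, some $g\in\mathcal S^\circ$ has the form $\Pi BR$, with $B$ diagonal and $R$ unit upper triangular. Since $R_j=h^{-j}Rh^j\to I$, we have $R_j^{-1}g\in\mathcal S^\circ$ for large $j$. Therefore
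$$R_j^{-1}gh^j=R_j^{-1}(\Pi Bh^j)R_j\in\mathcal S^\circ .$$
The $2d$-th power of this matrix is a positive scalar, so $I\in\mathcal S^\circ$. A neighborhood of $I$ generates the connected group $\mathrm{GL}^+(d)$ as a semigroup. ∎

Let $I_k^+$ be the first $k$ indices when the common features are listed before the rare ones. Let $I_k^-$ be the first $k$ when the rare features come first. Define $\omega_k(g)=\det g_{I_k^+,I_k^-}$.

**Lemma B.3.** *If $E$ is nondegenerate and $\omega_k$ takes both signs on the closure of $\mathcal S$, then level $k$ is tied.*

*Proof.* By continuity, there are words $g',g''$ with $\omega_k(g')\omega_k(g'')<0$. For a large fixed $u$, the $k$ largest diagonal entries of $D\pm uP$ are indexed by $I_k^\pm$. Put
$$g=e^{s(D+uP)}\,g'\,e^{s(D-uP)}\,g''^\top\in\mathcal S .$$
As $s\to\infty$, a positive multiple of $\wedge^kg$ converges to a rank-one matrix with trace $\omega_k(g')\omega_k(g'')<0$. For large $s$, therefore, $\wedge^kg$ has a simple, strictly dominant, negative eigenvalue. By Lemma B.1, some $g\in\mathcal S^\circ$ has the same property.

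If level $k$ were not tied, $\lambda_1\cdots\lambda_k$ would be a continuous, real, nonzero function on $\mathcal S^\circ$. It is negative at $g$ and positive at $g^2$. But shrinking the times of the second factor to zero joins $g^2$ to $g$ within $\mathcal S^\circ$, a contradiction. ∎

Let $G^{(k)}$ be the submatrix of $H$ with rows $(k-b)_+<i\le\min(k,a)$ and columns $(k-a)_+<j\le\min(k,b)$, with the column order reversed. It is square, of size $\ell=\min(k,a,b,d-k)$. For $0\le j\le\ell$, let $L_j$ be its leading $j\times j$ minor and $R_j$ its trailing $(\ell-j)\times(\ell-j)$ minor. Empty minors equal 1. Put $\Delta_j=L_jR_j$.

**Lemma B.4.** *If $E$ is nondegenerate and $\Delta_0,\dots,\Delta_\ell$ take both signs, then level $k$ is tied.*

*Proof.* The word $g=e^{N_+}e^{sD}e^{\mu N_+}$ is block upper triangular. Its diagonal blocks are positive diagonal matrices, and its upper right block has entries
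$$H_{ij}e^{s\beta_j}\big(1+\mu e^{s(\alpha_i-\beta_j)}\big).$$
Expand $\omega_k(g)$ along its common columns and rare rows, each of which has one nonzero entry. Up to a positive factor and a sign independent of $s,\mu$, the result is
$$\det\big(G+\mu\operatorname{diag}(x_i^s)\,G\operatorname{diag}(y_i^s)\big),\qquad G=G^{(k)}.$$
Here the $x_i$ are the relevant values of $e^{\alpha}$, and the $y_i$ are the relevant values of $e^{-\beta}$ in reversed order. Both sequences are strictly decreasing. The determinant equals
$$\sum_{|I|=|J|}(-1)^{\sum I+\sum J}\mu^{|I|}\Big(\prod_{i\in I}x_i\prod_{i\in J}y_i\Big)^s\det G_{I,J}\det G_{I^c,J^c}.$$
Given $j$, choose $\nu>0$ with $x_iy_i>\nu$ for $i\le j$ and $x_iy_i<\nu$ for $i>j$. Set $\mu=\nu^{-s}$. The term $I=J=[j]$ has strictly the largest exponential rate in $s$, and its coefficient is $\Delta_j$. Hence $\omega_k$ takes both signs, and Lemma B.3 applies. ∎

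**Lemma B.5.** *If $d\epsilon_1\le1/4$ and $\theta$ is below a constant depending only on $E$, there is a law satisfying Assumptions 3.1 and 3.2.*

*Proof.* Suppose $S$ is symmetric, $S_{pp}\ge2\sum_{q\ne p}|S_{pq}|$ for all $p$, and $\operatorname{tr}S\le1$. Give total mass $|S_{pq}|$ to $\pm(e_p+\operatorname{sgn}(S_{pq})e_q)$ for each $p<q$. Give total mass $S_{pp}-\sum_{q\ne p}|S_{pq}|$ to $\pm e_p$, and the rest to $0$. With uniform signs, this law has covariance $S$.

Draw $z_r,z_r'$ independently in this way with covariance $\Sigma_{22}$. Then $w_q=\Pr(z_r=\pm e_q,\ z_r'=0)\ge\epsilon_2/8$. If one of the two vectors is zero and the other is $\varsigma e_q$ with $\varsigma=\pm1$, set $z_c=\varsigma\operatorname{sgn}(H_{pq})e_p$ with probability $\epsilon_2\theta|H_{pq}|/w_q$, for each $p$. These probabilities sum to at most 1 for small $\theta$. This copying step has total probability $\pi=2\epsilon_2\theta\sum_{p,q}|H_{pq}|$.

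Otherwise, draw $z_c$ independently with covariance
$$\frac{\Sigma_{11}-\operatorname{diag}\big(2\epsilon_2\theta\sum_q|H_{pq}|\big)}{1-\pi}=\epsilon_1(I+O(\theta)),$$
using the first construction. The resulting law has the required covariance. It is invariant under a global sign change and under exchanging $z_r$ and $z_r'$. ∎

## C Proof of Theorem 3.1

**(a)** By (4) and Liouville's formula,
$$K^d\le\det\Phi(T)=\exp\int_0^T\operatorname{tr}A(\rho(t))\,dt\le e^{Td\bar\epsilon}.$$

**(b)** For a constant schedule, use $\lambda_{\min}(A(\rho))\le\min_pA(\rho)_{pp}\le\epsilon_{\min}$.

For a general schedule, $\Psi=(\Phi^{-1})^\top$ solves $\dot\Psi=-A\Psi$, and $\|\Psi(T)\|\le1/K$. If the off-diagonal entries of $\Sigma$ are nonpositive, so are those of $A$. Then $\Psi$ is entrywise nonnegative and $\dot\Psi_{pp}\ge-\Sigma_{pp}\Psi_{pp}$. Thus $1/K\ge e^{-\epsilon_{\min}T}$.

**(c)** Let $y=(y_c,y_r)$ solve $\dot y=-Ay$, starting from a unit vector with $y_c=0$. Then $\|y(t)\|\le1$ and $\|y(T)\|\le1/K$. Put $\Gamma=\Sigma_{21}\Sigma_{11}^{-1}$, so that $\|\Gamma\|\le\delta$, and let $q=y_r-\Gamma y_c$. Equation (4) gives
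$$\dot q=-\big(\Sigma_{22}-(1-\rho)\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}\big)y_r .$$
The matrix in parentheses lies between $0$ and $\Sigma_{22}\preceq\frac32\epsilon_2I$. Hence $\|\dot q\|\le\frac32\epsilon_2(\|q\|+\delta)$, and
$$(1+\delta)e^{-3\epsilon_2T/2}\le\|q(T)\|+\delta\le(1+\delta)/K+\delta .$$
With $K_0=\min\{K,1/\delta\}\ge4$, this gives $e^{-3\epsilon_2T/2}\le2/K_0\le K_0^{-1/2}$. ∎

## D Proof of Theorem 3.2 and Corollary 3.3

Holding $\rho=1-v\delta$ for time $s/\epsilon_2$ applies the matrix $e^s\Phi_v(s)$, where by (4)
$$\begin{aligned}
\Phi_0(s)&=\exp s\big(-P+\theta\operatorname{diag}(0,E_{22})\big),\\
\Phi_1(s)&=\exp s\theta\,(D+\delta N),\\
\Phi_2(s)&=\exp s\,(J+\kappa N).
\end{aligned}$$
Here $N=N_++N_-$, $J=P+\theta\operatorname{diag}(2E_{11},E_{22})$, and $\kappa=2\theta\delta$.

**Lemma D.1** (Imitating the Letters)**.** *Fix $E$, and let $\delta\to0$ and $\theta\log(1/\delta)\to0$ with $\theta>0$. Uniformly for $t$ in compact subsets of $(0,\infty)$,*
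$$\Phi_0(t)\to e^{-tP},\qquad\Phi_2(t)\to e^{tP},\qquad\Phi_1(t/\theta)\to e^{tD}.$$
*With $s=\log(1+t/\kappa)$, we also have*
$$\Phi_2(s)\Phi_0(s)\to e^{tN_+},\qquad\Phi_0(s)\Phi_2(s)\to e^{tN_-}.$$
*Each operation takes time $O(1/(\theta\epsilon_2))$.*

*Proof.* The first three limits are immediate. The hypotheses imply $\theta s\to0$, which gives the time bound, and $\kappa s^2\to0$.

Uniformly for $0\le\tau\le s$, we have $e^{\tau J}=e^{\tau P}(I+o(1))$. Also $\Phi_0(s)=e^{-sP}(I+o(1))$. All these errors are block diagonal. The Dyson expansion gives
$$\Phi_2(s)=e^{sJ}+\kappa\int_0^se^{(s-\tau)J}Ne^{\tau J}\,d\tau+O(e^s\kappa^2s^2).$$
The remainder tends to zero because $\kappa e^s=t+\kappa$.

Multiply on the right by $\Phi_0(s)$. The first term tends to $I$. The integral term has zero diagonal blocks. Its upper right block is $\kappa(e^s-1)(H+o(1))\to tH$, and its lower left block is $O(\kappa)$. The limit is thus $I+tN_+=e^{tN_+}$. Transposition gives the last claim. ∎

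**Lemma D.2** (Exact Rotations)**.** *Let $E$ be steerable. If $c$ is small enough, then under the conditions of Theorem 3.2, each $Q\in SO(d)$ has a multiple $\lambda Q$, with $\lambda\ge1$, that is produced by $O(1)$ pieces with values in $\{1-2\delta,1-\delta,1\}$ in time $O(1/(\theta\epsilon_2))$. The bounds are uniform in $Q$.*

*Proof.* There are countably many letter sequences, and their images cover $\mathrm{GL}^+(d)$. By Sard's theorem, some word $g_0$ is regular. Every $Q_0\in SO(d)$ is then a regular word, since $Q_0=(Q_0g_0^{-1})g_0$.

By the submersion theorem, on a closed ball $\mathcal B$ of some radius $\eta$ about $Q_0$, each matrix $g$ is a word with one fixed letter sequence and positive times depending continuously on $g$. Replace each nonscalar letter by its imitation from Lemma D.1, and call the product $F(g)$. The map $F$ is continuous. For small $c$, it satisfies $\|F(g)-g\|\le\eta/2$ on $\mathcal B$.

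If $\|Q-Q_0\|\le\eta/2$, the map $g\mapsto Q+g-F(g)$ sends $\mathcal B$ into itself. Brouwer's theorem gives $g$ with $F(g)=Q$. Finitely many of the smaller balls cover $SO(d)$, so the constants are uniform. The actual propagator is $\lambda Q$ for some $\lambda>0$. Its determinant is at least 1 by (4), so $\lambda\ge1$. ∎

*Proof of Theorem 3.2.* Choose $Q\in SO(d)$ that cyclically permutes an orthonormal eigenbasis of $\Sigma$, up to signs. Let $\tau=(\log K)/\operatorname{tr}\Sigma$. Then
$$Q^{1-d}e^{\tau\Sigma}(Qe^{\tau\Sigma})^{d-1}=\prod_{j=0}^{d-1}Q^{-j}e^{\tau\Sigma}Q^j=e^{\tau\operatorname{tr}\Sigma}I=KI .$$
Produce the $d$ factors $e^{\tau\Sigma}$ with $\rho=0$, in total time $(\log K)/\bar\epsilon$. Produce the $d$ rotations by Lemma D.2. Their scalar factors are at least 1. ∎

*Proof of Corollary 3.3.* We may assume $c\le1/4$. The limit follows from Theorems 3.1(a) and 3.2. The two-term lower bound follows by averaging parts (a) and (c) of Theorem 3.1.

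For $K\ge1/\delta$, the upper bound is Theorem 3.2. For $K<1/\delta$, use $\rho=0$. With $B=\operatorname{diag}(\epsilon_1I,\epsilon_2I)$, we have
$$\Sigma=B^{1/2}\big(I+\theta(D+\sqrt\delta N)\big)B^{1/2}.$$
The matrix $D+\sqrt\delta N$ is a convex combination of $D\pm N$, both of norm $\|E\|$. Hence $\Sigma\succeq\epsilon_2I/2$, and time $2(\log K)/\epsilon_2$ suffices. ∎

## E Proof of Theorem 3.4

In the eigenbases of $E_{11}$ and $E_{22}$, the block $H$ still has independent $N(0,1/d)$ entries. In particular, $E$ is almost surely nondegenerate. Let $p_{d,k}$ be the probability that level $k$ is not tied. Since $E$ and $-E$ have the same law, Lemma B.2 gives
$$\Pr(E\text{ is not steerable})\le2\sum_{k\le d/2}p_{d,k}.\tag{5}$$

**Lemma E.1** (Bulk Levels)**.** *For an $\ell\times\ell$ matrix $G$ with independent standard Gaussian entries, the probability that $\Delta_0,\dots,\Delta_\ell$ all have the same sign is $O(\ell^{-3/2})$.*

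*Proof.* Assume $\ell$ is large, and put $m=\lfloor\sqrt\ell\rfloor$. For $1\le j\le m$, expand $R_{j-1}$ along its first row:
$$R_{j-1}=\sum_{i=j}^{m}G_{ji}c_i+\sum_{i>m}G_{ji}c_i=:u_j+v_j .$$
The cofactor vector $(c_i)_{i\ge j}$ depends only on the rows below $j$, and its direction is uniform. Put $s_j^2=\sum_{i>m}c_i^2$. The ratio $\sum_{i=j}^mc_i^2/s_j^2$ is distributed as a quotient of independent chi-square variables with $m-j+1$ and $\ell-m$ degrees of freedom. Therefore
$$\Pr(|u_j|>s_j)\le\mathbb E(u_j/s_j)^8=O\big((m/\ell)^4\big)=O(\ell^{-2}).\tag{6}$$

Let $\mathcal F_j$ be generated by the leading $m\times m$ block and all rows below $j$, so that $\mathcal F_m\subset\dots\subset\mathcal F_0$. The quantities $L_{j-1},\Delta_j,u_j,s_j$ are $\mathcal F_j$-measurable. Conditionally on $\mathcal F_j$, the variable $v_j$ is $N(0,s_j^2)$. The event
$$\Omega_j=\{|u_j|\le s_j,\ \Delta_{j-1}\Delta_j>0\}\in\mathcal F_{j-1}$$
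prescribes the sign of $u_j+v_j$. Hence $\Pr(\Omega_j\mid\mathcal F_j)\le\Pr(N(0,1)\le1)<0.85$.

Iterated conditioning gives $\Pr(\bigcap_j\Omega_j)\le0.85^m$. Together with (6), the probability in the statement is at most $0.85^m+O(m\ell^{-2})=O(\ell^{-3/2})$. ∎

**Lemma E.2** (Edge Levels)**.** *For each fixed $k$, $p_{d,k}\to0$.*

*Proof.* By the Lie product formula, $e^{tN}$ lies in the closure of $\mathcal S$ for $t>0$, where $N=N_++N_-$. Let $n=\min(a,b)\ge k$, and let $\sigma_1,\dots,\sigma_n$ be the singular values of $H$. The upper right block of $e^{tN}$ is obtained from $H$ by replacing each $\sigma_i$ with $\sinh(t\sigma_i)$.

The left and right singular bases may be taken Haar distributed, independent of each other and of the $\sigma_i$. The first $k$ rows of a Haar matrix are a Gaussian matrix multiplied on the left by a positive definite matrix, which does not affect the sign of a determinant. Jointly in $t$, the sign of $\omega_k(e^{tN})$ therefore has the law of the sign of
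$$\det B_t,\qquad B_t=n^{-1/2}\sum_{i=1}^n\sinh(t\sigma_i)\,x_iy_i^\top,$$
where $x_i,y_i$ are independent standard Gaussian vectors in $\mathbb R^k$.

By the Marchenko–Pastur theorem, the empirical law of the $\sigma_i$ converges in probability to a compactly supported law $\nu$ without atoms. Also, $\max_i\sigma_i\le3$ with probability tending to one. Fix $t_1,\dots,t_r$ and apply Lyapunov's central limit theorem conditionally on the singular values. The tuple $(B_{t_1},\dots,B_{t_r})$ converges in law to centered Gaussian matrices. Their $k^2$ entry vectors are independent, each with covariance
$$\Big(\int\sinh(t_i\sigma)\sinh(t_j\sigma)\,d\nu(\sigma)\Big)_{i,j\le r}.$$

As $t\to\infty$, the function $\sinh(t\,\cdot)$, normalized in $L^2(\nu)$, concentrates at the upper end of the support. Since $\nu$ has no atom there, it converges weakly to zero. Choosing $t_1,\dots,t_r$ successively, we can thus make the correlation matrix arbitrarily close to $I_r$.

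For independent Gaussian matrices, the $r$ determinants have the same sign with probability $2^{1-r}$. Determinants vanish with probability zero in the limit law, so the sign probabilities converge. Lemma B.3 now gives $\limsup p_{d,k}\le2^{2-r}$ for every $r$. ∎

*Proof of Theorem 3.4.* For $k\le d/2$ and large $d$, the size $\ell=\min(k,a,b)$ is at least a constant multiple of $k$. Lemmas B.4 and E.1 give $p_{d,k}\le C_\gamma k^{-3/2}$. This bound is summable, so Lemma E.2 and dominated convergence show that (5) tends to zero. ∎

## F Proof of Theorem 3.5

Split $\Theta$ orthogonally into its aligned part $(M^VU,M^LU)$, its anti-aligned feature part, and its part orthogonal to the dictionaries. Under (2), these evolve by $\Phi$, $(\Phi^{-1})^\top$ and $I$ respectively. The linear period map $\mathcal M$ therefore multiplies them by $K'$, $1/K'$ and $1$. Thus $\|\mathcal M\|=K'$ and
$$\|\mathcal M^j\Theta(0)-K'^j(M^VU(0),M^LU(0))\|_F\le\sigma.\tag{7}$$

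We have $|\varphi'(s)+\frac12|\le|s|/4$, and the inputs have finite fourth moments. The vector fields (1) and (2) hence differ by $O(\|\Theta\|_F^3)$, uniformly in $\rho$. Write $\Theta_j=\Theta(jT)$. By Grönwall's inequality, there are $r_1,C_1>0$ such that
$$\|\Theta_{j+1}-\mathcal M\Theta_j\|_F\le C_1\|\Theta_j\|_F^3\qquad\text{whenever }\|\Theta_j\|_F\le r_1 .$$
Put $C'=8C_1/(K'^3-K')$, and choose $r_0\le r_1/2$ with $C'r_0^2\le1$. Suppose $K'^j\sigma\le r_0$ and, inductively, $\|\Theta_i\|_F\le2K'^i\sigma$ for $i<j$. Then
$$\|\Theta_j-\mathcal M^j\Theta_0\|_F\le\sum_{i<j}K'^{\,j-1-i}\,C_1(2K'^i\sigma)^3\le C'(K'^j\sigma)^3\le K'^j\sigma .$$
This closes the induction. Combining it with (7) proves the theorem. ∎
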